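\documentclass[onecolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tsp}{\mathrm{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}

\title{Layered networks have the fewest chain motifs of every length\\ at a given connection probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recurrent excitation prolongs the response of a network to its input. If the number and strength of the connections are fixed, how brief can rewiring make that response? We answer this question for networks of identical linear nodes with uniform input and readout, whose transfer function Hu \emph{et al.} expressed through chain motifs. Among all directed networks with weights in $[0,1]$ and mean weight $p$, one layered architecture minimizes the frequency of chains of every length simultaneously. The resulting bound holds at every network size and is sharp as the size grows. It extends de Valk's theorem on two-link chains to all lengths. For excitatory coupling and nonnegative node filters, it gives the smallest possible impulse response at every time, and the shortest time constant in closed form. This time constant is polynomial in the coupling for $p<1/2$, is exponential at $p=1/2$, and diverges at finite coupling for $p>1/2$. We also identify all networks that attain it.
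\end{abstract}

\maketitle

\section{Introduction}

A network can retain a signal far longer than any of its units, and the length of this memory depends on how the units are wired. For linear nodes, Hu \emph{et al.}~\cite{Hu} showed that the dependence runs entirely through chain motifs, with each chain motif cumulant acting as the gain of one feedback loop. In their simulations, networks with similar numbers of equally strong connections have time constants that differ by orders of magnitude. They propose tuning the cumulants to design a response. The cumulants cannot be chosen freely, however, because they must be the statistics of an actual network. We ask how far down they can be turned: \emph{at a given connection probability, which network forgets its input fastest?}

There are three main findings. (i) A single layered architecture has the fewest chains of every length (Theorem~\ref{TH:main}). (ii) A network that meets the bound for two-link chains meets it for all lengths, so its whole transfer function is fixed (Theorem~\ref{TH:equality}). (iii) For excitatory networks with nonnegative filters, the shortest time constant is an explicit function of the connection probability $p$, with infinitely many corners accumulating at $p=1/2$ (Theorem~\ref{TH:time}).

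Several special cases of (i) are known. For undirected networks, the large \ER{} graph minimizes every chain count~\cite{MS,BR}; directed networks can have far fewer chains. The closest earlier result is due to de Valk~\cite{dV1,dV2}, who found the directed minimum for chains with two links, after Katz~\cite{Katz} had found the maximum. For binary networks with no reciprocal connections or self-connections, which forces $p<1/2$, our bound follows from Reiher's clique density theorem~\cite{Reiher}, since every oriented clique contains a spanning chain~\cite{Redei}. The minimum spectral radius, which governs the growth rate of long chains, was studied by Schwarz~\cite{Schwarz} and by Brualdi and Solheid~\cite{BS}. On the side of the maximum, Nagy~\cite{Nagy} treated undirected four-link chains, and Yang and Zeng~\cite{YZ} recently treated all even lengths. To our knowledge, the minimum over all directed networks, as a function of $p$, was not known for any length above two. Our proof covers all lengths and all $p$, and does not use the clique density theorem.

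We use the model of Ref.~\cite{Hu}. A \emph{network} is an $N\times N$ matrix $W$ with entries in $[0,1]$, where $aW_{ij}$ is the strength of the connection from node $j$ to node $i$. It is \emph{binary} if every entry is $0$ or $1$. Self-connections are allowed. Each node applies the filter $h(t)$, and
\begin{equation}
x_i=h*\Big(a\sum_j W_{ij}x_j+\frac{u}{\sqrt N}\Big),\qquad y=\frac1{\sqrt N}\sum_i x_i .
\end{equation}
Let $\one$ be the all-ones vector and $J=\one\one^\tsp$. The motif moment of chains with $n$ links, which may revisit nodes, is
\begin{equation}
\mu_n=\frac{\one^\tsp W^n\one}{N^{n+1}},\qquad \mu_0=1,\qquad \mu_1=p .
\end{equation}
We call $p$ the connection probability also for weighted networks. The motif cumulants $\kappa_n$ are determined by $\sum_{n\ge0}\mu_nz^n=(1-\sum_{n\ge1}\kappa_nz^n)^{-1}$. The output is $y=G*u$, with impulse response
\begin{equation}
G(t)=\sum_{n\ge0}(Na)^n\mu_n\,h^{*(n+1)}(t).
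\label{E:impulse}
\end{equation}
Here $h^{*k}$ is the $k$-fold convolution of $h$.

\section{Fewest chain motifs at a given connection probability}
\label{S:main}

We first collect the chain counts in a generating function. Keeping $N$ fixed, define for a square matrix $V$ of any size
\begin{equation}
F_V(z)=1+\sum_{n\ge0}\Big(\frac zN\Big)^{n+1}\one^\tsp V^n\one
=\frac{\det\big(I+z(J-V)/N\big)}{\det\big(I-zV/N\big)} .
\label{E:F}
\end{equation}
The second equality is the determinant formula for a rank-one perturbation. Thus $\mu_n$ is the coefficient of $z^{n+1}$ in $F_W$. Equation~\eqref{E:F} gives the classical duality between a network and its complement~\cite{CSV},
\begin{equation}
F_V(z)\,F_{J-V}(-z)=1 .
\label{E:dual}
\end{equation}
We write $F\succeq\tilde F$ if every Taylor coefficient of $F-\tilde F$ is nonnegative.

A network is a \emph{cascade} if its nodes are divided into ordered blocks, with weight $1$ from every node to every node of a later block, and weight $0$ in the reverse direction. A chain passes through the blocks in order and may skip any of them. Hence a cascade with diagonal blocks $V_1,\dots,V_k$ satisfies
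\begin{equation}
F_W=F_{V_1}\cdots F_{V_k}.
\label{E:product}
\end{equation}
An \emph{empty} block ($V=0$) of $xN$ nodes contributes the factor $1+xz$. A \emph{complete} block ($V=J$) contributes $(1-xz)^{-1}$.

The optimal cascade has equal layers, apart from one smaller layer. For $p\ne1/2$ put
\begin{equation}
q=|2p-1|,\qquad m=\lfloor1/q\rfloor,\qquad
b=\frac1{m+1}\left(1+\sqrt{\frac{(m+1)q-1}{m}}\right),\qquad c=1-mb .
\label{E:bc}
\end{equation}
This is the unique choice of a positive integer $m$ and numbers $b>c\ge0$ with
\begin{equation}
mb+c=1,\qquad mb^2+c^2=q .
\label{E:bc2}
\end{equation}
Indeed, $mb^2+(1-mb)^2$ increases from $1/(m+1)$ to $1/m$ as $b$ does. Define
\begin{equation}
F_p(z)=1+\sum_{n\ge0}\mu_n^*(p)\,z^{n+1}=
\begin{cases}
(1+bz)^m(1+cz), & p<1/2,\\
e^z, & p=1/2,\\
(1-bz)^{-m}(1-cz)^{-1}, & p>1/2 .
\end{cases}
\label{E:Fp}
\end{equation}
By Eq.~\eqref{E:bc2}, $\mu_0^*(p)=1$ and $\mu_1^*(p)=p$.

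The \emph{layered network} $L_{p,N}$ is the cascade of $m$ blocks of $\lfloor bN\rfloor$ nodes and one block of the remaining nodes. Its blocks are empty if $p<1/2$ and complete if $p>1/2$. For $p=1/2$ it is the cascade of $N$ single-node empty blocks.

\begin{theorem}
\label{TH:main}
Every network with weights in $[0,1]$ and connection probability $p$ satisfies
\begin{equation}
\mu_n\ge\mu_n^*(p)\qquad\text{for all } n\ge0 .
\label{E:main}
\end{equation}
The binary networks $L_{p,N}$ satisfy $\mu_n\to\mu_n^*(p)$ for every $n$ as $N\to\infty$.
\end{theorem}

\noindent For example, a network with half of all possible connections has $\mu_n\ge1/(n+1)!$, and one with three quarters has $\mu_n\ge(n+2)/2^{n+1}$. For $p\le1/4$ two layers suffice, and the bound vanishes for $n\ge2$. The theorem remains sharp if self-connections are forbidden, since deleting them changes $\mu_n$ by at most $n/N$.

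The proof has three steps. We first rewire $W$ into a staircase, the shape that also appears in the spectral radius problem~\cite{Schwarz,BS}. We then use total nonnegativity to factor its generating function, a device familiar from chain polynomials of partial orders~\cite{Stanley,Skandera}. Finally we optimize over the factors, using moves that lower all coefficients together.

\begin{proof}[Proof of Theorem~\ref{TH:main}]
The statement about $L_{p,N}$ follows from Eq.~\eqref{E:product}. It remains to prove Eq.~\eqref{E:main}.

\emph{Rewiring.} Label the nodes so that the in-degrees $d_i=\sum_jW_{ij}$ satisfy $d_1\le\dots\le d_N$. Let each node draw its input from the earliest nodes instead:
\begin{equation}
S_{ij}=\int_{j-1}^{j}[x<d_i]\,dx ,
\label{E:S}
\end{equation}
where $[\,\cdot\,]$ is the indicator of a condition. Then $S$ is a network with $\sum_{j\le k}S_{ij}=\min(k,d_i)$. In particular, $S$ has the same in-degrees as $W$ and the same $p$. For any vector $v$, summation by parts gives
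\begin{equation}
\big((W-S)v\big)_i=\sum_{k=1}^{N-1}(v_{k+1}-v_k)\Big(\min(k,d_i)-\sum_{j\le k}W_{ij}\Big).
\label{E:abel}
\end{equation}
The last factor is nonnegative. So if $v$ is nonnegative and nondecreasing, then $Wv\ge Sv$ entrywise. Also $Sv$ is again nonnegative and nondecreasing, because $S_{ij}$ is nondecreasing in $i$. If $W^n\one\ge S^n\one$, it follows that $W^{n+1}\one\ge WS^n\one\ge S^{n+1}\one$. By induction,
\begin{equation}
W^n\one\ge S^n\one\quad\text{for all }n,\qquad\text{and hence}\qquad F_W\succeq F_S .
\label{E:stair}
\end{equation}

\emph{Factoring.} We claim that every minor of $S$ and of $J-S$ is nonnegative. Take $x_1\le\dots\le x_r$ and $y_1\le\dots\le y_r$. Row $i$ of the matrix $([x_j<y_i])$ consists of $k_i$ ones followed by zeros, with $k_1\le\dots\le k_r$. Its determinant vanishes unless the rows are nonzero and distinct. In that case $k_i=i$ and the determinant is $1$. Likewise, the determinant of $([x_j\ge y_i])$ vanishes unless $k_i=i-1$ for all $i$, and then it is $1$. By Eq.~\eqref{E:S} and linearity in each column, every minor of $S$ or of $J-S$ is an integral of such determinants. This proves the claim.

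A square matrix whose minors are all nonnegative has only real nonnegative eigenvalues. This is a theorem of Gantmacher and Krein; see Ref.~\cite[Ch.~5]{Pinkus}. Let $\alpha_i\ge0$ be the eigenvalues of $S/N$, and $\beta_j\ge0$ those of $(J-S)/N$. Equation~\eqref{E:F} becomes
\begin{equation}
F_S(z)=\frac{\prod_j(1+\beta_jz)}{\prod_i(1-\alpha_iz)},\qquad
\sum_i\alpha_i+\sum_j\beta_j=\frac{\tr J}{N}=1 .
\label{E:factor}
\end{equation}
Thus the staircase has the chain counts of a cascade of complete and empty blocks, with eigenvalues in place of the relative block sizes.

\emph{Optimizing.} The following lemma is proved in Appendix~\ref{A:opt}.

\begin{lemma}
\label{L:opt}
Let $F(z)=e^{\gamma z}\prod_j(1+\beta_jz)/\prod_i(1-\alpha_iz)$, with finitely many nonnegative parameters satisfying $\gamma+\sum\alpha_i+\sum\beta_j=1$. Let
\[
p=\tfrac12\Big(1+\sum\alpha_i^2-\sum\beta_j^2\Big)
\]
be its coefficient of $z^2$. Then $F\succeq F_p$.

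Suppose also that $\gamma=0$ and that $F$ and $F_p$ have the same coefficient of $z^3$. Then $p\ne1/2$, and the positive parameters are $m$ copies of $b$, together with $c$ if $c>0$. They are all $\beta$'s if $p<1/2$ and all $\alpha$'s if $p>1/2$.
\end{lemma}

Applying the lemma to Eq.~\eqref{E:factor} gives $F_W\succeq F_S\succeq F_p$, which is Eq.~\eqref{E:main}.
\end{proof}

Equation~\eqref{E:stair} also solves the problem with prescribed in-degrees, exactly and at any sparsity. The staircase minimizes the number of chains of each length ending at each node, and it is binary when the in-degrees are integers.

\section{Networks with the smallest second order cumulant $\kappa_2$}
\label{S:equality}

Reference~\cite{Hu} places networks in the plane of $\kappa_1=p$ and $\kappa_2=\mu_2-p^2$, and treats higher cumulants as further adjustable gains. On the lower boundary of the attainable region, none of that freedom remains.

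\begin{theorem}
\label{TH:equality}
For a network with connection probability $p\ne1/2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu_2=\mu_2^*(p)$.
\item[(b)] $\mu_n=\mu_n^*(p)$ for all $n$.
\item[(c)] $W$ is a cascade of $m$ blocks. All but one have $bN$ nodes, and are empty if $p<1/2$ and complete if $p>1/2$. The remaining block $V$, which may occupy any position, has $(b+c)N$ nodes. It satisfies $V^2=0$ if $p<1/2$ and $(J-V)^2=0$ if $p>1/2$.
\end{enumerate}
For $p=1/2$, every finite network has $\mu_2>\mu_2^*(p)$.
\end{theorem}

\noindent The condition $V^2=0$ says that the block has a sending group and a receiving group, with any pattern of connections from the first to the second.

\begin{proof}
Clearly (b) implies (a). Assume (c). If $p<1/2$, then $F_V=1+(b+c)z+\theta z^2$ for some $\theta$. If $p>1/2$, Eq.~\eqref{E:dual} gives $1/F_V=1-(b+c)z+\theta z^2$. In both cases, Eq.~\eqref{E:product} and the equality of the $z^2$ coefficients of $F_W$ and $F_p$ force $\theta=bc$. This gives (b).

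Now assume (a), for any $p$. Since $F_W\succeq F_S\succeq F_p$, all three have the same coefficient of $z^3$. Lemma~\ref{L:opt} shows that $p\ne1/2$, which proves the last assertion. Put $T=J-S$ if $p<1/2$ and $T=S$ if $p>1/2$. By the lemma, the nonzero eigenvalues of $T/N$ are $m$ copies of $b$, together with $c$ if $c>0$. Hence $\tr\,T=N$, and every $T_{ii}$ is $1$. By Eq.~\eqref{E:S}, for every $i$,
\begin{equation}
d_i\le i-1\quad\text{if }p<1/2,\qquad d_i\ge i\quad\text{if }p>1/2 .
\label{E:degrees}
\end{equation}
So $T$ equals $1$ on and above the diagonal in the first case, and on and below it in the second. Its strongly connected components are therefore intervals of consecutive nodes, and $S$ is a cascade with these intervals as blocks.

By the Perron--Frobenius theorem, the largest eigenvalue of each component is positive and simple. Thus exactly $m$ components of $T/N$ have the eigenvalue $b$. If $c>0$, it either belongs to one of these or is the only nonzero eigenvalue of one further component. The size of each component of $T$ equals its trace. A component with a single nonzero eigenvalue therefore has spectral radius equal to its size, so all its entries are $1$. If $c$ has its own component, merge it with an adjacent one. We have now written $S$ as a cascade of $m-1$ empty or complete blocks of $bN$ nodes and one block of $(b+c)N$ nodes.

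We transfer this structure to $W$. Suppose a block ends at node $k<N$. Since $S$ is a cascade, $d_k\le k\le d_{k+1}$, and Eq.~\eqref{E:degrees} makes one of these inequalities strict. As $W$ and $S$ have the same $\mu_2$, we have $\one^\tsp(W-S)d=0$. Every term of Eq.~\eqref{E:abel} with $v=d$ must then vanish, so
\[
\sum_{j\le k}W_{ij}=\min(k,d_i)\qquad\text{for all }i .
\]
This says that $W_{ij}=0$ for $i\le k<j$ and $W_{ij}=1$ for $j\le k<i$. Thus $W$ is a cascade on the same blocks. Its diagonal blocks have the same row sums as those of $S$, so the $m-1$ empty or complete blocks are unchanged.

Finally, divide their factors out of $F_W=F_p+O(z^4)$. For $p<1/2$ this gives $F_V=(1+bz)(1+cz)+O(z^4)$. Hence $\one^\tsp V^2\one=0$, and so $V^2=0$. For $p>1/2$, Eq.~\eqref{E:dual} gives the same conclusion for $J-V$.
\end{proof}

\section{Chain motifs and the shortest time constant}
\label{S:time}

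We use the frequency-cutoff time constant of Ref.~\cite{Hu}. Write a hat for the Laplace transform, and suppose that $\hat h(s)\sim s^{-g}$ for large $s$. As shown there, the time constants of a node and of the network are $\tau_h=\hat h(0)^{1/g}$ and $\tau_G=\hat G(0)^{1/g}$. The exponential filter $h(t)=e^{-t/\tau_h}$ has $g=1$. In this section $z$ denotes the dimensionless coupling
\[
z=Na\,\hat h(0).
\]

\subsection{Excitatory coupling}

When $a>0$ and $h\ge0$, every chain adds to the response. We set $\tau_G=\infty$ if $\int_0^\infty G(t)\,dt$ diverges.

\begin{theorem}
\label{TH:time}
Let $a>0$, and let $h$ be nonnegative, bounded and integrable, with $\hat h(s)\sim s^{-g}$. Every network with connection probability $p$ satisfies
\begin{align}
G(t)&\ge\sum_{n\ge0}(Na)^n\mu_n^*(p)\,h^{*(n+1)}(t)\qquad\text{for all }t\ge0,\label{E:Gbound}\\
\Big(\frac{\tau_G}{\tau_h}\Big)^g&\ge\frac{F_p(z)-1}{z}.\label{E:tau}
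\end{align}
The right side of Eq.~\eqref{E:tau} is read as $\infty$ if $p>1/2$ and $zb\ge1$. The networks $L_{p,N}$ approach both bounds as $N\to\infty$ with $Na$ fixed. When the right side of Eq.~\eqref{E:tau} is finite, equality holds exactly for the networks in Theorem~\ref{TH:equality}(c).
\end{theorem}

\begin{proof}
Insert Theorem~\ref{TH:main} into Eq.~\eqref{E:impulse} to get Eq.~\eqref{E:Gbound}. Integrating Eq.~\eqref{E:impulse} term by term gives $(\tau_G/\tau_h)^g=\sum_n\mu_nz^n$, and hence Eq.~\eqref{E:tau}. A finite equality holds if and only if $\mu_n=\mu_n^*(p)$ for all $n$, so Theorem~\ref{TH:equality} applies. For $L_{p,N}$, the limit in Eq.~\eqref{E:Gbound} follows by dominated convergence, since $\mu_n\le1$ and $h^{*(n+1)}(t)\le\|h\|_\infty^{n+1}t^n/n!$. The limit in Eq.~\eqref{E:tau} follows from the product formula \eqref{E:product}.
\end{proof}

The bound \eqref{E:tau} has three regimes (Table~\ref{T:values}). For $p<1/2$ it is a polynomial in $z$ of degree $\lceil1/q\rceil-1$. At $p=1/2$ it is $(e^z-1)/z$, so no wiring can keep the time constant from growing exponentially with the coupling. For $p>1/2$ it has a pole of order $m$ at $z=1/b$. By comparison, the large \ER{} graph gives $1/(1-pz)$~\cite{Hu}, and no undirected network gives less~\cite{MS,BR}.

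\begin{table}[h]
\caption{The sharp lower bound on $(\tau_G/\tau_h)^g$ and the coupling at which it diverges.}
\label{T:values}
\begin{ruledtabular}
\begin{tabular}{cccc}
$p$ & Lower bound & Diverges at & \ER{} diverges at\\ \hline
$1/4$ & $1+z/4$ & never & $z=4$\\
$1/3$ & $1+z/3+z^2/27$ & never & $z=3$\\
$1/2$ & $(e^z-1)/z$ & never & $z=2$\\
$2/3$ & $[(1-z/3)^{-3}-1]/z$ & $z=3$ & $z=3/2$\\
$3/4$ & $[(1-z/2)^{-2}-1]/z$ & $z=2$ & $z=4/3$
\end{tabular}
\end{ruledtabular}
\end{table}

Each change in the number of layers produces a corner. Between such changes, differentiating Eqs.~\eqref{E:bc2} and \eqref{E:Fp} gives
\begin{equation}
\frac{\partial}{\partial p}\log F_p(z)=\frac{z^2}{(1\pm bz)(1\pm cz)},
\end{equation}
with upper signs for $p<1/2$. Let $q\to1/k$ for an integer $k\ge2$. Then $b\to1/k$, while $c\to0$ from one side and $c\to1/k$ from the other. The slope therefore jumps by the factor $1\pm z/k$ at every $p=\frac12(1\mp1/k)$ where the bound is finite.

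These corners accumulate at $p=1/2$, where the optimal cumulants satisfy $1-\sum_n\kappa_nz^n=z/(e^z-1)$. Thus $\kappa_n=-B_n/n!$ in terms of the Bernoulli numbers, and the feedback ladder of Ref.~\cite{Hu} has cumulants $\frac12,-\frac1{12},0,\frac1{720},\dots$

\subsection{Inhibitory coupling}

For $a<0$ the chains contribute with alternating signs, so they cannot be compared term by term. Over a range of couplings, duality shows that the same architecture is still optimal.

\begin{theorem}
Let $h(t)=e^{-t/\tau_h}$, $a<0$ and $|z|\sqrt{1-p}<1$. Every network with connection probability $p$ is stable and satisfies $\tau_G/\tau_h\ge(F_p(z)-1)/z$, with $F_p$ given by the closed forms in Eq.~\eqref{E:Fp}. The networks $L_{p,N}$ approach equality as $N\to\infty$ with $Na$ fixed.
\end{theorem}

\begin{proof}
The operator norm of $(J-W)/N$ is at most its Frobenius norm, which is at most $\sqrt{1-p}$. Since $J$ is positive semidefinite, every eigenvalue $\lambda$ of $W/N$ has $\mathrm{Re}\,\lambda\ge-\sqrt{1-p}$. The poles $s=-(1+|z|\lambda)/\tau_h$ therefore lie in the open left half plane. The same norm bound shows that the series for $F_{J-W}(|z|)$ converges. By Eq.~\eqref{E:dual} and Theorem~\ref{TH:main} applied to $J-W$,
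\[
F_W(z)=\frac1{F_{J-W}(|z|)}\le\frac1{F_{1-p}(|z|)}=F_p(z).
\]
Since $\tau_G/\tau_h=(F_W(z)-1)/z$ and $z<0$, the bound follows. Sharpness follows from Eq.~\eqref{E:product}.
\end{proof}

\section{The full range of a chain motif moment}
\label{S:range}

Directing the connections lowers the minimum of $\mu_n$ from $p^n$ to $\mu_n^*(p)$. We now show that it leaves the maximum unchanged, which completes the range.

Two undirected networks compete for the maximum. The \emph{core} network is complete on a fraction $\sqrt p$ of the nodes and has no other connections, so $\mu_n\to p^{(n+1)/2}$. In the \emph{hub} network, a fraction $1-\sqrt{1-p}$ of the nodes is connected both ways to every node. Its limiting moments $\mu_n^{\rm hub}(p)$ follow from Eq.~\eqref{E:dual}:
\[
1+\sum_{n\ge0}\mu_n^{\rm hub}(p)z^{n+1}=\Big(\frac1{1+z\sqrt{1-p}}-z\big(1-\sqrt{1-p}\big)\Big)^{-1}.
\]
Put $M_n(p)=\max\{p^{(n+1)/2},\mu_n^{\rm hub}(p)\}$. Every symmetric network satisfies $\mu_n\le M_n(p)$. For odd $n$, this follows by replacing every second weight along a chain by $1$. For even $n$, it is the theorem of Yang and Zeng~\cite{YZ}, which we use only in this section.

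\begin{theorem}
Every network with connection probability $p$ satisfies $\mu_n^*(p)\le\mu_n\le M_n(p)$ for $n\ge1$. For each $n$ and $p$, every value in this interval is the limit of $\mu_n$ along a sequence of binary networks with $\mu_1\to p$.
\end{theorem}

\begin{proof}
Replace each entry $W_{ij}$ by a $k\times k$ binary circulant block with row sums $\lfloor kW_{ij}\rfloor$. The resulting network on $kN$ nodes has the same moments as the matrix $(\lfloor kW_{ij}\rfloor/k)$, and these tend to the moments of $W$ as $k\to\infty$. We apply to it the following lemma, proved in Appendix~\ref{A:sym}.

\begin{lemma}
\label{L:sym}
For every binary $N\times N$ matrix $W$ there is a symmetric binary $N\times N$ matrix $U$, with at most $N$ more ones than $W$, such that $\one^\tsp U^n\one\ge\one^\tsp W^n\one$ for all $n$.
\end{lemma}

The lemma raises the connection probability by at most $1/(kN)$. Since $M_n$ is continuous, the upper bound follows on letting $k\to\infty$. The lower bound is Theorem~\ref{TH:main}. The two ends are approached by $L_{p,N}$ and by a core or hub network of the same size. By continuity, convex combinations of these two matrices give every intermediate value, with $\mu_1\to p$. The circulant construction makes them binary.
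\end{proof}

\section*{Summary}

The motif expansion of Ref.~\cite{Hu} turns the design of a linear network's response into a question about chain counts. We have found the lower limit of these counts at every connection probability, and shown that one architecture reaches it for all lengths together. The optimal wiring therefore does not depend on the strength of excitation, on the nonnegative node filter, or on the time at which the response is read. As $p$ rises to $1/2$, the optimal network divides into more and more feedforward layers. Beyond $1/2$ the layers are internally complete, and they merge until one remains.

The theorem depends on holding the number of connections fixed. It does not extend to fixing a longer chain count instead. Consider a bidirectional complete bipartite network whose two population fractions have product $\eta$. It has $\mu_6=\eta^3$ and $\mu_7=2\eta^4$. As $\eta^3\to1/7!$, it matches the layered value of $\mu_6$ at $p=1/2$. Yet its $\mu_7$ falls below the layered value $1/8!$, because $16^3<7!$.

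Reference~\cite{Hu} also shows that correlated input and output weights bring cycle motifs into the response. We do not know whether, for $p>1/2$, the layered network minimizes the frequency of cycles of every length $n\ge2$. That would be the inequality $N^{-n}\tr\,W^n\ge mb^n+c^n$. Our rewiring can create short cycles, so a proof would need a different first step.

\appendix

\section{Proof of the coefficient comparison, Lemma~\ref{L:opt}}
\label{A:opt}

Every factor of $F$ has nonnegative Taylor coefficients, so multiplying by such factors preserves the order $\succeq$. We refer to the $\alpha$'s and the $\beta$'s as the two kinds of parameter.

\emph{Step 1: one kind, with $\gamma=0$.} The parameters have sum $1$ and sum of squares $q=|2p-1|>0$. Suppose three of them satisfy $x>y\ge w>0$, and write
\[
P(t)=(t-x)(t-y)(t-w)=t^3-e_1t^2+e_2t-e_3 .
\]
For small $\varepsilon>0$, the polynomial $P+\varepsilon$ has signs $-,+,-,+$ at $0$, $y$, $(x+y)/2$, $x$. So it has three positive roots. Replace $x,y,w$ by these roots. This keeps $e_1$ and $e_2$, and hence the sum and the sum of squares, while lowering $e_3$ by $\varepsilon$.

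If the parameters are $\beta$'s, their factor $1+e_1z+e_2z^2+e_3z^3$ decreases by $\varepsilon z^3$. If they are $\alpha$'s, their factor is $1/Q$ with $Q=1-e_1z+e_2z^2-e_3z^3$. It decreases by
\[
\frac1Q-\frac1{Q+\varepsilon z^3}=\frac{\varepsilon z^3}{Q\,(Q+\varepsilon z^3)}\succeq0,
\]
since both $Q$ and $Q+\varepsilon z^3$ are products of factors $1-\alpha z$ with $\alpha>0$. In either case no coefficient of $F$ increases, and the coefficient of $z^3$ falls by $\varepsilon$.

Now consider all nonnegative parameter lists of the same kind and length, with sum $1$ and sum of squares $q$, whose series is $\preceq F$. They form a nonempty compact set. Choose one that minimizes the coefficient of $z^3$. It contains no triple $x>y\ge w>0$, so all its positive parameters are equal, except possibly the smallest. By the uniqueness in Eq.~\eqref{E:bc2}, its series is $F_p$. Hence $F\succeq F_p$.

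\emph{Step 2: at most one kind, with $\gamma>0$.} If $\gamma=1$, then $F=e^z=F_{1/2}$. Otherwise $p\ne1/2$. Replace $e^{\gamma z}$ by $k$ further factors of the kind already present, each with parameter $\gamma/k$. Step 1 applies to the new series, whose coefficient of $z^2$ is $p_k=p\pm\gamma^2/(2k)$. As $k\to\infty$, this series tends to $F$ coefficientwise.

Also $F_{p_k}\to F_p$ coefficientwise. Indeed, $b$ and $c$ are continuous in $q$ while $m$ is constant. At a point $q=1/\ell$ with $\ell$ an integer, the positive parameters tend from either side to $\ell$ copies of $1/\ell$, with any extra parameter tending to $0$. Hence $F\succeq F_p$.

\emph{Step 3: both kinds.} Choose positive parameters $\alpha_0$ and $\beta_0$, one of each kind. For $0\le t\le\min(\alpha_0,\beta_0)^2/2$, replace them by
\[
\alpha(t)=\sqrt{\alpha_0^2-2t},\qquad\beta(t)=\sqrt{\beta_0^2-2t},
\]
and increase $\gamma$ so that the total stays equal to $1$. This preserves $p$. Before the final time we have $\alpha'=-1/\alpha$, $\beta'=-1/\beta$ and $\gamma'=1/\alpha+1/\beta$. Therefore
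\[
\frac{\partial F}{\partial t}
=F\cdot\Big(\frac{z^2}{1+\beta z}-\frac{z^2}{1-\alpha z}\Big)
=-\frac{(\alpha+\beta)z^3}{1-\alpha z}\cdot\frac{F}{1+\beta z}.
\]
The last quotient has nonnegative coefficients, because $1+\beta z$ is one of the factors of $F$. So no coefficient of $F$ increases with $t$, and the coefficient of $z^3$ strictly decreases. At the final time one of the two parameters is zero. After finitely many repetitions at most one kind remains, and Step 2 gives $F\succeq F_p$.

\emph{Step 4: equality.} Suppose $\gamma=0$. If both kinds are present, Step 3 strictly lowers the coefficient of $z^3$. If one kind is present and contains a triple $x>y\ge w>0$, Step 1 does so. In both cases the new series is still $\succeq F_p$, so the original coefficient exceeds that of $F_p$. Equality thus leaves one kind and no such triple, and Eq.~\eqref{E:bc2} identifies the parameters. \qed

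\section{Proof of the reduction to undirected networks, Lemma~\ref{L:sym}}
\label{A:sym}

Here a chain is an index sequence $i_0,\dots,i_n$ with $W_{i_0i_1}\cdots W_{i_{n-1}i_n}=1$. We use induction on $N$. The cases $N=1$ and $W=0$ are trivial.

Order the nodes by nonincreasing row sum, and let $R$ be the matrix obtained by moving the ones in each row to the first columns. If $v$ is nonnegative and nonincreasing, then so is $Rv$, and $Wv\le Rv$. As in Eq.~\eqref{E:stair}, this gives $W^n\one\le R^n\one$ for all $n$. We may therefore assume that $W$ is nonincreasing along both rows and columns.

Let $r$ and $s$ be the numbers of ones in the first row and the first column. Transposition preserves chain counts, so assume $r\ge s$. If $r<N$, node $N$ is isolated and induction applies. So let $r=N$.

Suppose $s\le N-2$, and let $t\ge1$ be the number of ones in column $N$. Move the one at $(t,N)$ to $(s+1,1)$. The matrix remains nonincreasing along rows and columns, and row $N$ is zero both before and after the move. The index $N$ can thus occur only at the end of a chain. The chains with $n\ge1$ links that are lost have the form $i_0,\dots,i_{n-2},t,N$. Map each of them to
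\[
s+1,\;1,\;i_0,\dots,i_{n-2}.
\]
This is a chain of the new matrix, because none of $i_0,\dots,i_{n-2}$ equals $N$, and the first row still has ones in columns $1,\dots,N-1$. It was not a chain before, because row $s+1$ was zero. The map is injective, so no chain count decreases. If $t=1$, node $N$ is now isolated and induction applies. Otherwise $r$ is still $N$ and $s$ has increased by one, and we repeat.

It remains to treat $r=N$ and $s\ge N-1$. Insert a one at $(N,1)$ if it is missing, so that the first row and column are full. Let $V$ be the submatrix on nodes $2,\dots,N$. Cutting a chain at its visits to node $1$ expresses each chain count of the whole matrix as a polynomial, with nonnegative coefficients, in the counts $\one^\tsp V^j\one$. By induction, we can replace $V$ by a symmetric matrix with at most $N-1$ additional ones and no smaller chain counts. The resulting matrix $U$ is symmetric, and at most $N$ ones have been added in all. \qed

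\end{document}
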